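# How Many Minority Examples Does Cost Sensitive Learning Need under Symmetric Label Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rare class of probability $\pi$ is cut out by a halfspace in $\mathbb R^n$, and each training label is flipped with probability $\rho$. We determine the smallest weighted $0$-$1$ risk that a learning scheme can guarantee as $\pi\to0$. Give false positives the cost $\alpha=\pi^a$, $0<a\le1$. The choice $a=1$ corresponds to the Arithmetic Mean (AM) measure. Let the sample contain $t\log(1/\pi)/K$ true positives on average, where $K=(1-2\rho)\log\frac{1-\rho}{\rho}$. The minimax risk, relative to that of always predicting the majority class, tends to
$$\min\{1,(\lfloor n/2\rfloor-a)/t\}.$$
We prove this for all $n\ge2$ and all $a$, except for $(n,a)=(4,1)$, where our bounds match only as $t\to0$ or $t\to\infty$. For schemes that output a linear classifier the limit is always $\min\{1,\lfloor n/2\rfloor/t\}$. Both limits are attained without knowing $\rho$. Under noise, a bounded number of minority examples yields a high AM exactly when $n\le3$, and even then only with nonlinear output.

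## 1 Introduction

We study prediction with unequal costs when one class is rare and the training labels are unreliable. Tripathi and Hemachandra [1] proposed two schemes for this problem, neither of which uses the noise rate. They asked how tight their performance bound is and whether doing without the noise rate must be paid for. They also suggested that restricting to linear classifiers is a helpful regularization. We find how far any scheme can go in the basic setting where the clean labels are linearly separable.

There are three cases to compare. In *case 1*, the labels are clean. A bounded number of minority examples then gives a high AM, however rare the class is.

In *case 2*, the labels are noisy and the cost comes from the imbalance alone, so that $\alpha=\pi$. Almost all observed positives are now flipped negatives. On the other hand, a scheme can afford to flag a region far larger than the minority class.

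In *case 3*, the labels are noisy and the domain prescribes a cost $\alpha=\pi^a$ with $a<1$. The flagged region must then be smaller, and we measure how much extra data this takes.

**Contributions**

- Lower bounds with sharp constants for all schemes, even those told the noise rate and the feature distribution (Theorem 1). For $n\ge5$, about $(\lfloor n/2\rfloor-1)\log(1/\pi)/K$ minority examples are needed just to beat random guessing in AM.
- A proof that unweighted $0$-$1$ empirical risk minimization (ERM) on the noisy data is asymptotically optimal among schemes with linear output (Theorem 2).
- A voting scheme that attains the unrestricted limit without the noise rate (Theorem 3). For $n\le3$, it reaches a high AM with a number of minority examples that does not grow with the imbalance.

*Remark 1.* The squared loss scheme of [1] outputs a linear classifier, and so does the re-sampling scheme with link function estimates. However their parameters are tuned, their worst case AM in the plane tends to $1/2$ at sample sizes where our voting scheme has AM tending to $1$.

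*Remark 2.* We do not use Theorem 1 of [1], the noise robustness of the weighted squared loss, because it fails as stated. With a constant feature, the clean minimizer has the sign of $\pi-\alpha$ and the noisy one has the sign of $\rho+(1-2\rho)\pi-\alpha$. For $(\pi,\alpha,\rho)=(0.2,0.25,0.3)$ their clean risks are $0.15$ and $0.2$. The proof there flips the label without flipping its class weight.

**Related work** The closest result is that of Massart and Nédélec [2]. For halfspaces, equal costs and a fixed noise level, they show that the minimax excess error from $m$ examples has order $n\log(m/n)/m$ for every $n\ge2$. The constant is left undetermined. Their lower bound does not transfer to cheap false positives: we show that for AM the logarithm disappears when $n\le3$.

Aghbalou et al. [3] give upper bounds for balanced ERM in terms of $m\pi$, with logarithmic factors. Kamalaruban and Williamson [4] give cost sensitive lower bounds for VC classes, up to constants. At the population level, AM is immune to label noise [5], while Bayes classifiers need not be identifiable when noise rates are unknown [6]. Polynomial learnability of recall and precision under noise is studied in [7], and rare halfspaces with Gaussian features in [8,9]. To our knowledge, the constants above, the break between dimensions 3 and 4 in this problem, and the price of linear output are new.

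The same break in dimension is known for the size of $\varepsilon$-nets [10,11]. We take dyadic boxes and their lifting to halfspaces from [11,12]. The new ingredient there is a distribution on box shapes that gives the exact constant. Lines were lifted to $\mathbb R^5$ in [13], and neighbourly point sets were used for noisy halfspaces in [2]. Second moments of overlaps, and their truncation, come from planted detection problems [14,15]. Our scheme builds on exponential weights under noise [16], low voting thresholds for unequal costs [17], and the exchangeability argument of [18].

**Organization** Section 1.1 sets up the problem. Section 2 gives the lower bounds and the examples behind them. Sections 3 and 4 give the two matching schemes. Section 5 compares the resulting sample sizes and Section 6 lists what is left open. The proofs follow in the Supplementary Material.

**Notations** Throughout, $n\ge2$ and $k=\lfloor n/2\rfloor$. The clean distribution $D$ is on $\mathbb R^n\times\{-1,1\}$, and $\pi=P(Y=1)$. The sample $\tilde S=((x_i,\tilde y_i))_{i\le m}$ is obtained from $m$ independent draws $(x_i,y_i)$ by flipping each label independently with probability $\rho\in(0,1/2)$. A classifier $f$ predicts $+1$ where $f>0$. Linear classifiers may have an intercept, and halfspaces may be open or closed. FNR and FPR are the false negative and false positive rates under $D$. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $C\ge1$ denotes constants depending only on $n$. Put
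$$L=\log\frac1\pi,\qquad \beta_\rho=\log\frac{1-\rho}{\rho},\qquad K=(1-2\rho)\beta_\rho .$$

### 1.1 Background on costs and halfspaces

The $\alpha$-weighted $0$-$1$ risk is $R_{D,\alpha}=(1-\alpha)\pi\,\mathrm{FNR}+\alpha(1-\pi)\,\mathrm{FPR}$. Dividing by the risk of always predicting $-1$ gives the *relative cost*
$$\mathrm{RC}(f)=\mathrm{FNR}(f)+\frac{\alpha(1-\pi)}{(1-\alpha)\pi}\,\mathrm{FPR}(f).\tag{1}$$
For $\alpha=\pi$ this is $\mathrm{FNR}+\mathrm{FPR}=2(1-\mathrm{AM})$.

**Definition 1 (Minimax relative cost).** Let $\mathcal D_n(\pi)$ be the set of distributions with $P(Y=1)=\pi$ whose labels are given by a halfspace. Define
$$M=\inf_{\hat f}\ \sup_{D\in\mathcal D_n(\pi)}\mathbb E\,\mathrm{RC}(\hat f).$$
The infimum is over all randomized schemes that map $\tilde S$ to a classifier. They may depend on $\pi,\rho,\alpha$. Define $M_{lin}$ in the same way for schemes that output linear classifiers.

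By *regime $(a,t)$* we mean that $n$, $\rho$, $a\in(0,1]$ and $t\in(0,\infty)$ are fixed, while
$$\pi\to0,\qquad \alpha=\pi^a,\qquad Km\pi/L\to t .$$
In this regime $\log m\sim L$. We use three standard facts.

**Fact 1** (Clarkson and Shor [19]). Given $N$ points in $\mathbb R^n$ and $j\ge1$, halfspaces cut out at most $CN^kj^{n-k}$ index sets of size at most $j$.

General position is not needed, since each such set survives a small perturbation of the points.

**Fact 2.** Let $B\subset\mathbb R^n$ have probability at most $\pi$, and let $|\varphi|\le1$. For halfspaces $h$ put $\Sigma_h=\sum_{i:\,x_i\in B\cap h}\varphi(\tilde y_i)$. Then $\mathbb E\sup_h|\Sigma_h-\mathbb E\Sigma_h|\le C(m\pi)^{3/5}$.

Indeed, given $j\ge1$ sample points in $B$, the Rademacher average is at most $\sqrt{2j\log(Cj^n)}=O(j^{3/5})$. Symmetrization [20, Section 3] and Jensen's inequality give the claim.

**Fact 3** (relative VC bound [20, Section 5.1]). With probability at least $1-1/m$, every halfspace $h$ satisfies
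$$mP_D(x\in h,\,y=-1)\le2\,\#\{i:x_i\in h,\,y_i=-1\}+C\log m .$$

## 2 A rare class need not be learnable from few noisy examples

**Theorem 1.** *In regime $(a,t)$ the following hold.*

1. *If $(n,a)\ne(4,1)$, then $\liminf M\ge\min\{1,(k-a)/t\}$.*
2. *For all $n$ and $a$, $\liminf M_{lin}\ge\min\{1,k/t\}$.*
3. *If $(n,a)=(4,1)$, then $\liminf M\ge c_\rho(t)\min\{1,1/t\}$, where $c_\rho(t)>0$, and $c_\rho(t)\to1$ both as $t\to0$ and as $t\to\infty$.*

The constant can be understood as follows. There are about $\pi^{-k}$ candidate targets, and each minority example supplies $K$ nats of evidence. A point is worth flagging once its posterior probability exceeds $\pi^a$, so $(k-a)L$ nats should suffice. To show that all of them are needed, we construct targets of which no part can be found sooner than the whole.

**Definition 2 (Planted family).** A planted family of mass $p\le\pi$ consists of a probability measure $\mu$ on a finite set $\Omega\subset\mathbb R^n$, a point $x_+\notin\Omega$, and a random set $H\subset\Omega$. Every value of $H$ must satisfy $\mu(H)=p$ and be cut from $\Omega$ by a halfspace containing $x_+$.

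Put $\pi_+=(\pi-p)/(1-p)$. Let $D_H$ have feature distribution $(1-\pi_+)\mu+\pi_+\delta_{x_+}$ and positive class $H\cup\{x_+\}$. Then $D_H\in\mathcal D_n(\pi)$, and its feature distribution does not depend on $H$.

In each example below, $\theta\in(0,1]$ is fixed, $p\le\pi$ and $p/\pi\to\theta$. Thus $\theta$ is the fraction of the minority class that we hide.

**Example 1 (Boxes with shapes on a star).** Let $W=\lceil L^{9/10}\rceil$ if $k\ge3$, and $W=0$ otherwise. Let $d$ be the largest integer for which $\ell=kd+W$ satisfies $2^\ell\le1/(\pi L)$. Put $Q=\lceil2^{-\ell}/(\theta\pi)\rceil$ and $p=2^{-\ell}/Q$. Note that $Q\ge L$ and $kd\log2\sim L$.

Draw $\omega=(\omega_0,\omega_1,\dots,\omega_k)$ uniformly from $[Q]\times(\{0,1\}^\ell)^k$. A *shape* is a vector $\sigma$ of $k$ nonnegative integers with sum $\ell$. A *cell* of shape $\sigma$ is the set of parameters with a prescribed $\omega_0$ and prescribed first $\sigma_i$ bits of each $\omega_i$. The cells of one shape partition the parameters into $1/p$ equal parts.

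Our random shape is
$$\sigma=(d-\tau)\mathbf 1+k\tau\,e_I+U.\tag{2}$$
Here $I\in[k]$ and $\tau\in[d]$ are uniform, $U$ is uniform among nonnegative integer vectors with sum $W$, and the three are independent. Apart from the small perturbation $U$, the shapes lie on the $k$ segments joining the centre of a simplex to its vertices.

The measure $\mu$ draws a shape from (2) and then a uniform cell of that shape. The set $H$ consists of the cells containing $\omega$. Then $\mu(H)=p$, and each cell belongs to $H$ with probability $p$. Section B.1 places the cells in $\mathbb R^{2k}$.

**Example 2 (Lines).** Put $N_1=\lceil1/(\theta\pi)\rceil$, $N_2=\lceil L^2\rceil$ and $N_3=\lfloor N_1/L^3\rfloor$. Let $\mu$ be uniform on $[N_2]\times[N_1]$. Let $H=\{(i,\omega_1i+\omega_0):i\in[N_2]\}$, with independent uniform $\omega_1\in[N_3]$ and $\omega_0\in[N_1-N_2N_3]$. Here $p=1/N_1$. Section B.2 places the grid in $\mathbb R^5$.

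**Example 3 (Points on a curve).** Fix an integer $r\ge1$, and let $Q$ be the least multiple of $r$ that is at least $1/(\theta\pi)$. Let $\mu$ be uniform on $[kQ]$. Split $[kQ]$ into $k$ consecutive blocks of length $Q$, and each block into $r$ consecutive sub-blocks of equal length. Let $H$ contain one independent uniform point $\omega_l$ from each block. Here $p=1/Q$. Section B.3 places the points in $\mathbb R^n$.

We analyse the three examples through the same experiment. Draw $H$. Given $H$, draw independently a noisy sample $\tilde S$ from $D_H$ and a test point $X\sim\mu(\cdot\mid H)$. Let $Z$ be a function of $X$. Given everything so far, draw $H'$ from the conditional law of $H$ given $Z$. Define
$$q=\frac{\mu(H\cap H')}{p},\qquad \Lambda_B=\exp\Big(\beta_\rho\sum_{i:\,x_i\in B}\tilde y_i\Big)\quad(B\subset\Omega).$$
Let $G$ be any event determined by $H$, $Z$, the sample features and the noisy labels of the examples in $H$. Put
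$$\varepsilon_G=P(G^c),\qquad V=\mathbb E[\mathbf 1_G\Lambda_{H\cap H'}].$$

**Lemma 1.** *Let $\bar Z$ be an independent copy of $Z$, and let $0\le\varphi\le1$. Put $u=\mathbb E\varphi(Z,\tilde S)$ and $v=\mathbb E\varphi(\bar Z,\tilde S)$. Then, for every $\zeta>0$,*
$$u\le v+\varepsilon_G+\sqrt{V-1+2\varepsilon_G}\qquad\text{and}\qquad u\le\varepsilon_G+\zeta+\sqrt{Vv/\zeta}.$$

**Lemma 2.** *In regime $(a,t)$, suppose that $Z=X$, that $p/\pi\to\theta$, and that $\max_xP(x\in H)\le(1+o(1))p$. Then*
$$M\ge\theta\Big(1-\varepsilon_G-\min\big\{\sqrt{V-1+2\varepsilon_G},\ \sqrt{\theta V\pi/\alpha}\big\}\Big)-o(1).$$

The next lemma is the reason for the choice (2). In it, $A$ counts the bits on which two parameters agree beyond those fixed by a common cell. The star makes the overlap at most linear in $A$, with the slope that the constant $k-1$ requires. The perturbation makes the overlap negligible for small $A$.

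**Lemma 3.** *Let $k\ge2$, and let $b\in\mathbb Z^k$ have sum $\ell+A$ with $A\ge0$. For the shape (2), with coordinatewise order,*
$$P(\sigma\le b)\le\frac1{kd}\Big(\frac A{k-1}+k\Big).$$
*If $k\ge3$ and $A\le W$, then also $P(\sigma\le b)\le\big(\frac{A+2}{W+2}\big)^2$.*

The lemmas are proved in Sections A.1–A.3, and Theorem 1 in Section B.

## 3 Cost blind ERM is optimal among linear schemes

**Theorem 2.** *Let $\hat f$ minimize the number of disagreements with the noisy labels over all linear classifiers. In regime $(a,t)$,*
$$\limsup\ \sup_{D\in\mathcal D_n(\pi)}\mathbb E\,\mathrm{RC}(\hat f)\le\min\{1,k/t\}.$$
*Hence $M_{lin}\to\min\{1,k/t\}$.*

Section A.4 contains the proof. The limit does not depend on $a$. Thus, as long as the output is linear, class weights, uneven margins and re-sampling cannot improve the worst case to first order.

## 4 A voting based Algorithm $(\beta,\delta,\xi)$

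To profit from cheap false positives, a scheme should flag many small candidate regions at once. The following scheme does this. The parameter $\delta$ controls the total mass flagged.

> **Algorithm $(\beta,\delta,\xi)$**
>
> **Input:** sample $\tilde S$, test point $x$, parameters $\beta\ge0$ and $\delta,\xi\in(0,1)$.
>
> **Output:** a label for $x$.
>
> 1. Put $N=m+1$. Draw $T$ uniformly from $[N]$, once for all test points.
> 2. Form the list $(x_1,\dots,x_{T-1},x,x_T,\dots,x_m)$.
> 3. Let $\mathcal S$ be the family of index sets $S\subset[N]$ cut from this list by halfspaces, with $1\le|S|\le\xi\delta N$. If $\mathcal S$ is empty, return $-1$.
> 4. Define a probability vector on $\mathcal S$ by $w(S)\propto|S|^{-n}\exp\big(\beta\sum_{i\in S,\,i<T}\tilde y_i\big)$.
> 5. Return $+1$ if $\sum_{S\ni T}w(S)/|S|\ge1/(\delta N)$, and $-1$ otherwise.

For fixed $n$, a prediction takes time polynomial in $m$. The guarantee holds for every sample size.

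**Theorem 3.** *For every $D\in\mathcal D_n(\pi)$ and all parameter values,*
$$\mathbb E\,\mathrm{FPR}\le\frac{\delta\log(e/\delta)}{1-\pi}.$$
*If moreover $\beta\le\beta_\rho$ and $g:=\beta(1-2\rho)-2\xi e^\beta>0$, then*
$$\mathbb E\,\mathrm{FNR}\le\frac{(k-1)\log N+\log\frac{C}{\xi\delta}+(n+1)\log(1+N\pi)}{gN\pi}+\frac{1+N\pi}{\xi\delta N}.$$

**Corollary 1.** *There is a scheme, given only $\tilde S$ and $\alpha$, whose worst case expected relative cost in regime $(a,t)$ is at most $\min\{1,(k-a)/t\}+o(1)$. For $a=1$ there is one given only $\tilde S$. Hence $M\to\min\{1,(k-a)/t\}$ whenever $(n,a)\ne(4,1)$.*

When $k=1$, the term $(k-1)\log N$ vanishes and more is true.

**Corollary 2.** *Let $n\le3$, $\varepsilon>0$ and $0<\bar\rho<1/2$. There are $m_0,\pi_0>0$ and a scheme with $\mathbb E\,\mathrm{AM}\ge1-\varepsilon$ on all of $\mathcal D_n(\pi)$, whenever $\rho\le\bar\rho$, $\pi\le\pi_0$ and $m\pi\ge m_0$.*

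These three results are proved in Sections A.5 and A.6.

## 5 Comparison of linear and unrestricted schemes on the AM measure

Fix $0<\varepsilon<1/2$. The table gives the expected number $m\pi$ of minority examples that is necessary and sufficient for a worst case expected AM of $1-\varepsilon$, as $\pi\to0$.

| Labels and output | $n=2,3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|
| clean, linear | $O(1)$ | $O(1)$ | $O(1)$ |
| noisy, unrestricted | $O(1)$ | $\Theta(L)$ | $\sim\dfrac{(k-1)L}{2\varepsilon K}$ |
| noisy, linear | $\sim\dfrac{L}{2\varepsilon K}$ | $\sim\dfrac{L}{\varepsilon K}$ | $\sim\dfrac{kL}{2\varepsilon K}$ |

The first row is classical, and follows from Facts 2 and 3 for any halfspace that fits the sample. The other rows follow from Theorems 1 and 2 and the two corollaries. For $n\ge3$, insisting on linear output costs as much, to first order, as adding two features.

## 6 Discussion

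On separable data with a rare class, ignorance of the noise rate costs nothing to first order. The noise itself has a price, even for AM, whose population optimum it leaves unchanged. In dimension four or more, any fixed noise rate forces the number of minority examples to grow like $\log(1/\pi)$. The restriction to linear classifiers adds a further price, raising the constant from $k-a$ to $k$.

We did not determine the limit for $(n,a)=(4,1)$ at a fixed $t$. The shapes of Example 1 then lie on a line, and each cell carries a constant amount of evidence about its own label. Whether some other configuration in $\mathbb R^4$ avoids this is open. Our results also keep $n$ and $\rho$ fixed, and our examples have very small margins. The corresponding limits for a fixed margin, or for nonseparable data, remain to be found.

## References

1. S. Tripathi, N. Hemachandra. Cost sensitive learning in the presence of symmetric label noise. PAKDD 2019. arXiv:1901.02271.
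2. P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.* 34, 2006.
3. A. Aghbalou, F. Portier, A. Sabourin. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826.
4. P. Kamalaruban, R. C. Williamson. Minimax lower bounds for cost sensitive classification. arXiv:1805.07723.
5. A. K. Menon, B. van Rooyen, C. S. Ong, R. C. Williamson. Learning from corrupted binary labels via class-probability estimation. ICML 2015.
6. S. Bakshi, S. Maity. Bayes classifier cannot be learned from noisy responses with unknown noise rates. arXiv:2304.06574.
7. Binary imbalanced classification under random classification noise. arXiv:2612.39080.
8. I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang, N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.
9. A. Mazumdar, P. Mukherjee, H. Vardhan. Rare-tail statistics for learning biased Gaussian halfspaces with label noise. arXiv:2611.24181.
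10. J. Matoušek, R. Seidel, E. Welzl. How to net a lot with little: small ε-nets for disks and halfspaces. SoCG 1990.
11. J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26, 2013.
12. A. Kupavskii, N. H. Mustafa, J. Pach. New lower bounds for ε-nets. SoCG 2016.
13. J. Erickson. Space-time tradeoffs for emptiness queries. *SIAM J. Comput.* 29, 2000.
14. L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Ann. Statist.* 38, 2010.
15. G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT 2019.
16. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
17. D. Helmbold, N. Littlestone, P. Long. On-line learning with linear loss constraints. *Inform. Comput.* 161, 2000.
18. D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.* 115, 1994.
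19. K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
20. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Let $P_\emptyset$ be the law of the sample when only $x_+$ is positive. Given $H$, the sample has density $\Lambda_H$ with respect to $P_\emptyset$. Write $\mathbb E_0$ for expectation under $\mathrm{law}(Z)\otimes P_\emptyset$.

With the sample held fixed, put $\Lambda=\mathbb E[\Lambda_H\mid Z]$ and $\Lambda'=\mathbb E[\mathbf 1_G\Lambda_H\mid Z]$. Let $\bar\Lambda$ be the average of $\Lambda$ over $Z$. Then $(Z,\tilde S)$ has density $\Lambda$ and $(\bar Z,\tilde S)$ has density $\bar\Lambda$. We have $\Lambda'\le\Lambda$, $\mathbb E_0\Lambda'=1-\varepsilon_G$, and
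$$\mathbb E_0\Lambda'^2\le\mathbb E_0[\Lambda'\Lambda]=\mathbb E[\mathbf 1_G\Lambda_{H'}]=V .$$
The last equality holds because $\Lambda_{H'\setminus H}$ has mean one given $H,H',Z$, the features and the labels in $H$.

It follows that $\mathbb E_0|\Lambda-1|\le\varepsilon_G+\sqrt{V-1+2\varepsilon_G}$. By Jensen's inequality the same bound holds for $\bar\Lambda$. Since $u-v\le\frac12\mathbb E_0|\Lambda-\bar\Lambda|$, the first claim follows.

For the second claim, $\bar\Lambda$ depends only on the sample, so
$$\mathbb E_0[\Lambda\mathbf 1_{\{\bar\Lambda<\zeta\}}]=\mathbb E_0[\bar\Lambda\mathbf 1_{\{\bar\Lambda<\zeta\}}]\le\zeta .$$
By the Cauchy–Schwarz inequality,
$$u\le\varepsilon_G+\zeta+\mathbb E_0[\Lambda'\varphi\mathbf 1_{\{\bar\Lambda\ge\zeta\}}]\le\varepsilon_G+\zeta+\sqrt{V\,\mathbb E_0[\varphi\bar\Lambda]/\zeta},$$
and $\mathbb E_0[\varphi\bar\Lambda]=v$. ∎

### A.2 Proof of Lemma 2

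Consider any scheme and any planted family. Put $u_f=P(\hat f(X)>0)$ and $v_f=\mathbb E\,\mu(\hat f>0)$. Averaged over $H$, the expected false negative mass is at least $(1-\pi_+)p(1-u_f)$. The expected false positive mass is at least $(1-\pi_+)(v_f-p)$. As $\pi_+,p\le\pi$, equation (1) gives
$$\mathbb E\,\mathrm{RC}\ge(1-\pi)\Big[\frac p\pi(1-u_f)+\frac\alpha\pi v_f\Big]-\alpha .\tag{3}$$

Apply Lemma 1 with $\varphi(x,\tilde S)=P(\hat f(x)>0\mid\tilde S)$, so that $u=u_f$. Since $P(X=x)=\mu(x)P(x\in H)/p$, we have $v\le(1+o(1))v_f$. It therefore suffices to bound $J=\theta(1-u)+(\alpha/\pi)v$ from below.

As $\alpha/\pi\ge1\ge\theta$, we have $J\ge\theta(1-u+v)$. The first inequality of Lemma 1 now gives the first bound. Next, by the inequality of arithmetic and geometric means,
$$\theta\sqrt{Vv/\zeta}\le\frac\alpha\pi v+\frac{\theta^2V\pi}{4\alpha\zeta}.$$
The second inequality of Lemma 1, with $\zeta=\frac12\sqrt{\theta V\pi/\alpha}$, gives $J\ge\theta(1-\varepsilon_G-\sqrt{\theta V\pi/\alpha})$. ∎

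### A.3 Proof of Lemma 3

Condition on $U$ and put $c=b-U-d\mathbf 1$, so that $\sum_lc_l=A$. The pair $(I,\tau)$ gives $\sigma\le b$ exactly when
$$(k-1)\tau\le c_I\quad\text{and}\quad\tau\ge-c_l\ \text{ for all }l\ne I .$$
Let $\mathcal I$ be the set of $I$ for which some $\tau\in[d]$ qualifies. We may assume that it is nonempty. Put $\tau_0=\max\{0,-\min_lc_l\}$.

For $I\in\mathcal I$ we have $c_I>0$, so every qualifying $\tau$ lies in $[\tau_0,c_I/(k-1)]$. At most $k-1$ coordinates lie outside $\mathcal I$, and each is at least $-\tau_0$. Hence $\sum_{I\in\mathcal I}c_I\le A+(k-1)\tau_0$. The number of qualifying pairs is therefore at most
$$\sum_{I\in\mathcal I}\Big(\frac{c_I}{k-1}-\tau_0+1\Big)\le\frac A{k-1}+(1-|\mathcal I|)\tau_0+k\le\frac A{k-1}+k .$$
There are $kd$ pairs in all, which proves the first bound.

For the second, condition on $(I,\tau)$. If $\sigma\le b$, then $b-\sigma$ is a nonnegative integer vector with sum $A$, and it determines $U$. So
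$$P(\sigma\le b)\le\binom{A+k-1}{k-1}\Big/\binom{W+k-1}{k-1}=\prod_{i=1}^{k-1}\frac{A+i}{W+i}\le\Big(\frac{A+2}{W+2}\Big)^2.\qquad∎$$

### A.4 Proof of Theorem 2

The positive halfspace $\hat h$ of $\hat f$ maximizes $\sum_{x_i\in h}\tilde y_i$. Let $S_-$ index the true negatives inside $\hat h$, and $S_+$ the true positives outside it. Comparison with the true halfspace gives
$$\sum_{i\in S_+}\tilde y_i\le\sum_{i\in S_-}\tilde y_i .$$

Fix $0<\beta<\beta_\rho$ and define $c>0$ by $\rho e^\beta+(1-\rho)e^{-\beta}=e^{-2c}$. Let $S$ range over the index sets that halfspaces cut from the true negatives. By Fact 1,
$$\mathbb E\sum_S\exp\Big(\beta\sum_{i\in S}\tilde y_i+c|S|\Big)=\mathbb E\sum_Se^{-c|S|}=O(m^k).$$
Since $S_-$ is one of these sets, Jensen's inequality gives $\mathbb E[\beta\sum_{S_-}\tilde y_i+c|S_-|]\le(k+o(1))L$.

Fact 2, applied to the positive class and the complement of $\hat h$, gives $\mathbb E\sum_{S_+}\tilde y_i\ge(1-2\rho)m\pi\,\mathbb E\,\mathrm{FNR}-o(L)$. Combining these bounds, uniformly in $D$,
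$$\beta(1-2\rho)m\pi\,\mathbb E\,\mathrm{FNR}+c\,\mathbb E|S_-|\le(k+o(1))L .$$

Thus $\limsup\mathbb E\,\mathrm{FNR}\le(k/t)\beta_\rho/\beta$, and we may let $\beta\uparrow\beta_\rho$. Trivially $\mathrm{FNR}\le1$. Also $\mathbb E|S_-|=O(L)$, so by Fact 3 the expected false positive mass is $O(L/m)=O(\pi)$. Its contribution to (1) is $O(\alpha)=o(1)$. ∎

### A.5 Proof of Theorem 3

Draw $N$ independent examples and build $\mathcal S$ from their features. For each $i\in[N]$, predict label $i$ by step 5, using the weights $w_i$ formed from the noisy labels before $i$. Round $i$ has the same law as the algorithm's prediction on a fresh point given $T=i$. Hence the probability of either type of error equals the expected number of such errors in these rounds, divided by $N$.

*False positives.* When $\mathcal S$ is nonempty, the scores $\sum_{S\ni l}w_i(S)/|S|$ sum to one over $l\in[N]$. At most $\delta N$ indices therefore reach the threshold. Given the first $i-1$ examples, the points $i,\dots,N$ are exchangeable, and permuting them permutes their scores. So round $i$ predicts $+1$ with probability at most $\min\{1,\delta N/(N-i+1)\}$. The average over $i$ is at most
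$$\int_0^1\min\{1,\delta/z\}\,dz=\delta\log(e/\delta).$$
Dividing by $1-\pi$ gives the first claim.

*False negatives.* Condition on all the features. Let $S^*$ index the true positives, and put $j=|S^*|$. Suppose first that $1\le j\le\xi\delta N$, so that $S^*\in\mathcal S$. For $i\le N+1$ define
$$\Gamma_i=\frac{j}{\xi\delta N\,w_i(S^*)},\qquad\Psi_i=\log(1+\Gamma_i)\ge0 .$$
Let $P_i$ be the $w_i$-weight of the sets that disagree with $S^*$ about index $i$. Then $\Gamma_{i+1}=\Gamma_iF_i$, where
$$F_i=1-P_i+P_ie^{-\beta y_i\tilde y_i}.$$
For $0\le\beta\le\beta_\rho$ we have $(1-\rho)e^{-\beta}+\rho e^\beta\le1$. So $\Gamma_i$ is a supermartingale, and by concavity so is $\Psi_i$.

Whether round $i$ is a false negative is determined before $\tilde y_i$ is seen. If it is one, then $i\in S^*$ and the score of $i$ is below $1/(\delta N)$. The term of $S^*$ in that score gives $\Gamma_i>1/\xi$. The bound $|S|\le\xi\delta N$ gives $1-P_i=\sum_{S\ni i}w_i(S)<\xi$. Therefore
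$$\frac{1+\Gamma_iF_i}{1+\Gamma_i}\le\xi+F_i\le2\xi+e^{-\beta\tilde y_i}\le e^{-\beta\tilde y_i}(1+2\xi e^\beta).$$
Here $\tilde y_i$ has mean $1-2\rho$, so the conditional mean of $\Psi_{i+1}-\Psi_i$ is at most $-g$. Summing over $i$, the expected number of false negatives is at most $\Psi_1/g$.

Grouping sets by dyadic size and using Fact 1,
$$\sum_{S\in\mathcal S}|S|^{-n}\le\sum_{l\ge0}CN^k2^{(l+1)(n-k)}2^{-ln}=O(N^k).$$
Thus $1/w_1(S^*)\le CN^kj^n$ and
$$\Psi_1\le(k-1)\log N+\log\frac C{\xi\delta}+(n+1)\log(1+j).$$
By Jensen's inequality, $\mathbb E\log(1+j)\le\log(1+N\pi)$.

If $j=0$ there are no false negatives. If $j>\xi\delta N$ there are at most $j$, and
$$\mathbb E[j\mathbf 1_{\{j>\xi\delta N\}}]\le\frac{\mathbb Ej^2}{\xi\delta N}\le\frac{N\pi(1+N\pi)}{\xi\delta N}.$$
Add the two contributions and divide by $N\pi$. ∎

### A.6 Proofs of Corollaries 1 and 2

For Corollary 1, set aside $\lceil\sqrt m\rceil$ examples. Let $\hat\rho$ be their fraction of positive labels plus $m^{-1/8}$, capped at $1/2$. That fraction has mean $\rho+(1-2\rho)\pi$. By Hoeffding's inequality, with probability $1-o(1)$,
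$$\rho\le\hat\rho\le\rho+\pi+2m^{-1/8}.$$
Run the algorithm on the other examples with
$$\beta=\beta_{\hat\rho},\qquad\xi=\frac1{\log m},\qquad\delta=\frac1{\alpha m\log m}.$$

On the event above, $\beta\le\beta_\rho$ and $g\to K$. Since $\log(1/\delta)=(1-a+o(1))L$, the first term of the FNR bound tends to $(k-a)/t$. The second term is $O(\alpha L^3)=o(1)$. In any case $\mathrm{FNR}\le1$.

For every $\beta$, the false positives contribute $O((\alpha/\pi)\delta\log m)=O(1/(m\pi))=o(1)$ to (1). When $a=1$, the choice $\delta=1/\log m$ gives the same limits and does not use $\alpha$.

For Corollary 2, take $\beta=\beta_{\bar\rho}$ and $\xi=\beta(1-2\bar\rho)e^{-\beta}/4$. Then $g\ge\beta(1-2\bar\rho)/2$ for all $\rho\le\bar\rho$. Choose $\delta$ with $2\delta\log(e/\delta)\le\varepsilon$, so that $\mathbb E\,\mathrm{FPR}\le\varepsilon$ for $\pi\le1/2$. As $k=1$, the FNR bound is at most $\varepsilon$ once $m\pi$ is large and $\pi$ is small. ∎

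## B Details of the examples and proof of Theorem 1

Put $s=\theta t$, so that $Kmp=(s+o(1))L$. Let
$$\chi=\frac{(1-\rho)^2}\rho+\frac{\rho^2}{1-\rho}-1>0 .$$
Given $H$ and $H'$, the mean of $\Lambda_{H\cap H'}$ is $(1+\chi(1-\pi_+)pq)^m\le e^{\chi mpq}$.

In Sections B.1–B.3, let $G$ be the event that
$$\log\Lambda_{H\cap h}\le Km\mu(H\cap h)+L^{2/3}\quad\text{for every halfspace }h .$$
Given $H$, the left side has mean at most $Km\mu(H\cap h)$. Fact 2 and Markov's inequality give $\varepsilon_G=O(L^{3/5-2/3})\to0$. Since $H'$ is cut out by a halfspace,
$$V\le\mathbb E\min\big\{e^{\chi mpq},\ e^{Kmpq+L^{2/3}}\big\}.\tag{4}$$

Part 1 of the theorem is trivial when $k=a=1$. Otherwise, by Lemma 2, it suffices to show that $V\pi/\alpha\to0$ or $\limsup V\le1$, for every $\theta\in(0,1]$ with $s<k-a$.

### B.1 Details of Example 1: part 1 for $a<1$, and for $n\ge6$

*Embedding.* Read $(\omega_0,\omega_1),\omega_2,\dots,\omega_k$ as integers $z_1,\dots,z_k$, with $\omega_0$ as the leading digit of $z_1$. A cell is then an integer box $\prod_i[z_i^-,z_i^+]$. With $c=2k+1$, map it to the point $(c^{z_i^-},c^{-z_i^+})_{i\le k}\in\mathbb R^{2k}\subset\mathbb R^n$. This map is injective.

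The cell contains $\omega$ exactly when
$$\sum_{i=1}^k\big(c^{-z_i}c^{z_i^-}+c^{z_i}c^{-z_i^+}\big)<c .$$
Indeed, if it contains $\omega$ then all $2k$ terms are at most $1$, and otherwise some term is at least $c$. The inequality defines a halfspace containing $x_+=0$.

*Overlap.* Take $Z=X$. Given the cell $X$, of shape $\sigma$, the parameters $\omega,\omega'$ of $H,H'$ are independent and uniform in $X$. Let $b_i$ be the length of the common prefix of $\omega_i$ and $\omega_i'$, and put $A=\sum_ib_i-\ell$. The variables $b_i-\sigma_i\ge0$ are independent given $X$, with $P(b_i-\sigma_i\ge l\mid X)\le2^{-l}$. Hence
$$\mathbb Ez^A\le(2-z)^{-k}\qquad(1\le z<2).\tag{5}$$
The two parameters share their cell of shape $\sigma'$ exactly when $\sigma'\le b$. So $q$ is the probability bounded in Lemma 3. For $k\ge2$, using $kd\log2\sim L$,
$$Lq\le(1+o(1))\frac{A\log2}{k-1}+O(1).\tag{6}$$

*The case $a<1$.* Here $\pi/\alpha=e^{-(1-a)L}$. If $k=1$, then (4) and $q\le1$ give $V\le e^{(s+o(1))L}$. As $s<1-a$, we get $V\pi/\alpha\to0$.

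If $k\ge2$, choose $s'\in(0,k-1)$ with $0\le s-s'<1-a$. By (5) and (6), $\mathbb Ee^{s'Lq}=O(1)$. Hence (4) and $q\le1$ give $V\le e^{(s-s'+o(1))L}$, and again $V\pi/\alpha\to0$.

*The case $a=1$, $k\ge3$.* Now $s<k-1$. Split (4) at $A=L^{3/4}$. For $A\le L^{3/4}$, the second bound of Lemma 3 gives
$$\chi mpq=O\big(L(A+2)^2/L^{9/5}\big)=O\big(L^{-1/20}(A+2)\big).$$
By (5), this part contributes at most $1+o(1)$.

For $A>L^{3/4}$ we have $L^{2/3}=o(A)$. By (6), the second term in the minimum is then $O(z^A)$ for some fixed $z\in(1,2)$. Applying (5) with a base in $(z,2)$ shows that this part contributes $o(1)$. Thus $\limsup V\le1$. ∎

### B.2 Details of Example 2: part 1 for $(n,a)=(5,1)$

Map $(x_1,x_2)$ to $(x_1,x_2,x_1^2,x_1x_2,x_2^2)$. The set $H$ is given by $(x_2-\omega_1x_1-\omega_0)^2<1/2$. This inequality is linear in the new coordinates, with coefficient $1$ on the last. All these halfspaces therefore contain $x_+=-ce_5$ for large $c$.

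A point lies on at most one line of each slope, so
$$P(x\in H)\le\frac1{N_1-N_2N_3}=(1+o(1))p .$$

Take $Z=X$, and let $n_x$ be the number of lines of the family through $x$. Then $P(X=x)=n_x/(N_2N_3(N_1-N_2N_3))$. Given $X=x$, the line $H$ is uniform among these $n_x$ lines. Summing over the grid,
$$P(H=H')\le\frac{N_1}{N_3(N_1-N_2N_3)}=e^{-(1+o(1))L}.$$
If $H\ne H'$, then $q=1/N_2\le L^{-2}$. So for $s<1$, inequality (4) gives
$$V\le e^{O(1/L)}+e^{(s-1+o(1))L}\to1 .$$
This completes part 1. ∎

### B.3 Details of Example 3: part 2

Map $i\in[kQ]$ to $(i,i^2,\dots,i^n)$. The set $H$ is given by $\prod_l(i-\omega_l)^2<1/2$. This polynomial is monic of degree $2k\le n$, so it defines a halfspace, which contains $x_+=-ce_{2k}$ for large $c$.

Suppose $s<k$. Let $Z$ be the sub-block containing $X$. It is uniform among the $kr$ sub-blocks. Given $Z$, the points $\omega_l$ are independent, and each is uniform on at least $Q/r$ values. Hence $P(q=i/k)\le2^k(r/Q)^i$, and (4) gives
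$$V\le1+\sum_{i=1}^k2^k(r/Q)^ie^{(s/k+o(1))iL}\to1 .$$

Let $\varphi(z,\tilde S)$ be the conditional probability that $\hat f$ is positive somewhere on the sub-block $z$. With $u_f,v_f$ as in Section A.2, we have $u\ge u_f$.

Along the curve, a linear $\hat f$ is a polynomial of degree at most $n$. If its prediction varies within a sub-block, the polynomial is nonzero and has a root in the real interval spanned by that sub-block. This happens for at most $n$ sub-blocks, so $v\le v_f+n/(kr)$.

Lemma 1 now gives $u_f\le v_f+n/(kr)+o(1)$. By (3) and $\alpha\ge\pi\ge p$,
$$\liminf M_{lin}\ge\theta\Big(1-\frac n{kr}\Big).$$
Let $r\to\infty$ and $\theta\uparrow\min\{1,k/t\}$. ∎

### B.4 Example 1 in dimension four: part 3

Here $k=2$ and $W=0$, and we take $Z=X$. The $2d$ shapes $(d\pm\tau,d\mp\tau)$ are equally likely. Order them by their first coordinate. The shapes occurring in $H\cap H'$ form an interval that contains the shape of $X$ and has at most $A+1$ members. The expected number of sample points in a cell is at most $\kappa=mp/(2d)$, and $K\kappa\to s\log2$.

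*Small $t$.* Take $\theta=1$ and let $G$ be the sure event. Put $z=e^{\chi\kappa}$, which tends to $2^{\chi t/K}$. For small $t$, inequality (5) gives $V\le z(2-z)^{-2}$. The limit of this bound tends to $1$ as $t\to0$. By Lemma 2, so does our lower bound on $\liminf M$.

*Large $t$.* Fix $0<s<s'<1$ and $c>0$, and put $\theta=s/t$. For an interval $\mathcal I$ of shapes, let $H_{\mathcal I}$ be the cells of $H$ with those shapes. Let $G$ be the event that
$$\log\Lambda_{H_{\mathcal I}}\le s'|\mathcal I|\log2+c$$
for every interval $\mathcal I$ containing the shape of $X$. By (5),
$$V\le e^c\,\mathbb E\,2^{s'(A+1)}\le V_0,$$
where $V_0$ depends only on $s'$ and $c$.

To bound $\varepsilon_G$, put
$$\psi(\nu)=(1-\rho)e^{\nu\beta_\rho}+\rho e^{-\nu\beta_\rho}-1=K\nu+O(\nu^2).$$
Given $H$ and $X$, the mean of $\Lambda_{H_{\mathcal I}}^\nu$ is at most $e^{|\mathcal I|\kappa\psi(\nu)}$ for $\nu>0$. There are $\nu,c_1>0$, depending only on $s,s',\rho$, such that $\kappa\psi(\nu)-\nu s'\log2\le-c_1$ for small $\pi$. At most $l$ intervals of length $l$ contain a given shape. By Markov's inequality and a union bound,
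$$\varepsilon_G\le e^{-\nu c}\sum_{l\ge1}le^{-c_1l}=:c_2e^{-\nu c}.$$
Lemma 2 gives
$$t\liminf M\ge s\Big(1-c_2e^{-\nu c}-\sqrt{sV_0/t}\Big).$$
Letting $t\to\infty$, then $c\to\infty$, and then $s\to1$ shows that $c_\rho(t)$ can be taken to tend to $1$.

Finally, a scheme may discard examples, so $M$ is nonincreasing in $m$. The positive lower bound for large $t$ therefore gives a positive lower bound for every $t$. ∎
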